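# On Identifying Nonlinearly Mixed Sources from Multiple Domains: A Nonlinear Darmois–Skitovich Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear independent component analysis (ICA) rests on the Darmois–Skitovich theorem, by which only Gaussian sources can fail to be recovered. No comparable list of exceptions is known for nonlinear ICA with multiple domains. The standard nonparametric guarantee needs $2d+1$ domains for $d$ sources and gives no information when its rank condition fails. In this paper, we derive such a list under a curvature condition that can be met with $d+2$ domains. A source that is not recovered must, on some interval and after a change of coordinate, follow either a Pearson family or an explicit three-parameter extension of one. Hence the model is identifiable whenever at most one source is of these two types. We further show that every family on the list admits a local spurious solution. For two sources, we prove that spurious solutions come from the chord construction on a pair of conics. Finally, we give closed-form examples of both types.

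## 1 Introduction

Recovering independent latent factors from a nonlinear mixture is a basic model of representation learning. The task is impossible from a single distribution [10]. It becomes possible when the data come from several domains that share the mixing function but differ in the laws of the factors [9, 11, 12]. This principle now supports identifiability results in multi-source domain adaptation [13, 15] and causal representation learning [21, 25].

For linear mixtures, the obstruction to identifiability is well understood. The Darmois–Skitovich theorem [5, 23] says that a source entering two independent linear forms is Gaussian. Linear ICA is therefore identifiable when at most one source is Gaussian [3].

The nonlinear theory relies instead on the *sufficient variability* assumption of Hyvärinen, Sasaki and Turner [11]. It asks that $2d$ vectors of derivatives be linearly independent, and so it needs at least $2d+1$ domains. Below that number, nonlinear ambiguities do occur. For example, the sum and the ratio of two independent gamma variables with a common rate are independent [17]. We address two questions: (1) which source distributions allow such an ambiguity, and (2) what the spurious solutions look like. Our contributions are as follows.

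- In Section 2.2, we define two types of *exceptional* sources and prove that, under a curvature condition that needs only $d+2$ domains, all other sources are recovered. The proof is in Appendices A–C.
- In Section 2.3, we describe the spurious solutions for two sources, and show that no family can be removed from the list by a local argument. Appendix D contains the proofs.
- In Section 2.4, we show how one more domain removes the exceptions.
- In Section 3, we give global examples of both types, and an explicit model that is identifiable from $d+2$ domains.

To our knowledge, this is the first result for multi-domain nonlinear ICA that determines the exceptional source laws. It makes no genericity assumption, and it places no parametric restriction on the mixing function or on the learner. The proof starts from the classical theory of double translation hypersurfaces [7, 16], which attaches an algebraic curve to the likelihood ratios of a spurious solution. The new step uses the Jacobian equation, which cancels out of likelihood ratios. We show that it forces the curve to split into lines and conics, and that it then determines the densities.

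## 2 Main Theory

### 2.1 Notations

Smooth means $C^\infty$, and a box is a product of open intervals. There are $m+1$ domains $e=0,\dots,m$. In domain $e$, the source vector $S$ has a smooth positive density $p^e(s)=\prod_{i=1}^d p_i^e(s_i)$ on a box $\mathcal S\subseteq\mathbb R^d$. We observe $X=f(S)$, where $f$ is an unknown smooth diffeomorphism onto the data manifold and is the same in all domains.

The learner looks for a smooth diffeomorphism $g$ from the data manifold onto a box such that $g(X)$ has independent coordinates in every domain. We call $h=g\circ f$ a *solution* and the coordinates $t_j=h_j(s)$ its *outputs*. Their densities $q_j^e$ satisfy

$$\prod_i p_i^e(s_i)=|\det Dh(s)|\,\prod_j q_j^e(h_j(s)),\qquad e=0,\dots,m.\tag{1}$$

A solution *recovers* source $i$ if one of its outputs is a function of $s_i$ alone. That function is then strictly monotone. The model is *identifiable* if every solution recovers every source.

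We collect the log-likelihood ratios of source $i$ in the curve

$$\gamma_i(s_i)=\big(\log (p_i^e(s_i)/p_i^0(s_i))\big)_{e=1}^m\in\mathbb R^m,$$

and define $\hat\gamma_j$ from the $q_j^e$ in the same way. Dividing the equations (1) by the one for $e=0$ gives

$$\Lambda(s):=\sum_i\gamma_i(s_i)=\sum_j\hat\gamma_j(h_j(s)).\tag{2}$$

Up to constants, $\Lambda$ is the vector of logits of the Bayes-optimal domain classifier. Finally, we write $W(s)=\operatorname{span}\{\gamma_1'(s_1),\dots,\gamma_d'(s_d)\}$.

### 2.2 Two Types of Exceptional Sources

In this notation, sufficient variability asks that all $2d$ vectors $\gamma_i',\gamma_i''$ be linearly independent. We only compare one second derivative at a time with the first derivatives.

**Definition 1.** Source $i$ is *curved* if $\gamma_i''(s_i)\notin W(s)$ on a dense open subset of $\mathcal S$. It is *flat* if $\gamma_i''(s_i)\in W(s)$ on a dense open subset.

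With real-analytic densities, every source is curved or flat, because the alternative is decided by the vanishing of analytic minors. With $d+2$ domains, all sources are curved as soon as the $d$ determinants $\det[\gamma_1',\dots,\gamma_d',\gamma_i'']$ are nonzero on a dense set. For analytic densities, it suffices to check this at one point.

**Definition 2.** Let $\nu\in\{1,2\}$. A source is *exceptional of type $\nu$* on an open interval if the interval has a smooth coordinate $\xi$ in which the densities of the source are

$$\tilde p^{\,e}(\xi)=c_e\,|R(\xi)|^{-1/2}\exp\int\frac{P_e(\xi)}{R(\xi)}\,d\xi,\qquad e=0,\dots,m.\tag{3}$$

Here $R$ is a real polynomial of degree at most $2\nu$ with no zero on the interval, and it is common to all domains. The $P_e$ are real polynomials of degree at most $\nu$ whose differences span all such polynomials. A source is *exceptional* if this holds on some interval.

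Type 1 is Pearson's system, whose score is a linear function divided by a quadratic. Some members of each type are listed below. The parameters $a,b,c$ vary with the domain, and $\kappa$ is fixed.

| Type | $R$ | Density, up to a constant | Family |
|---|---|---|---|
| 1 | $1$ | $e^{a\xi-b\xi^2}$ | Gaussian |
| 1 | $\xi$ | $\xi^{a-1}e^{-b\xi}$ | gamma |
| 1 | $\xi(1-\xi)$ | $\xi^{a-1}(1-\xi)^{b-1}$ | beta |
| 2 | $\xi^2$ | $\xi^{a-1}e^{-b\xi-c/\xi}$ | generalized inverse Gaussian |
| 2 | $\xi(1+\xi)$ | $\xi^{a-1}(1+\xi)^be^{-c\xi}$ | Kummer |
| 2 | $\xi(1+\xi)(\kappa+\xi)$ | $\xi^{a-1}(1+\xi)^b(\kappa+\xi)^c$ | generalized beta |

Checking the definition does not require a search over all coordinates, since $\xi$ must be a quotient of two linear combinations of the entries of $\gamma_i'$. Moreover, those entries must span a space of dimension $\nu+1\le3$. An analytic source with four log-likelihood ratios that are linearly independent modulo constants is therefore never exceptional.

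**Theorem 3.** *Assume that every source is curved or flat, and that some solution does not recover a curved source $i$. Then there are a set $B\ni i$ of curved sources, with $|B|\ge2$, and open intervals $(I_l)_{l\in B}$ such that:*

1. *every source $l\in B$ is exceptional on $I_l$;*
2. *the vectors $\gamma_l'(x)$, for $l\in B$ and $x\in I_l$, span a space of dimension exactly $|B|+1$.*

The counterpart of the "at most one Gaussian" rule follows at once.

**Corollary 4.** *If all sources are curved and at most one is exceptional, then the model is identifiable.*

Sources whose law does not depend on the domain are flat and contribute nothing to $W$. Thus, if only $k$ sources change, Theorem 3 can certify their recovery from $k+2$ domains, however large $d$ is. The componentwise guarantee of [13] uses $2k+1$.

We briefly outline the proof. The Hellinger transform $\int p^0e^{\alpha\cdot\Lambda}$ of the domains is invariant under $h$, and it factors over both the sources and the outputs. The same holds for its two leading stationary-phase terms at a critical point of $\alpha\cdot\Lambda$, which are local quantities. The first term places the tangent directions of the entangled curves $\gamma_l$ and $\hat\gamma_j$ on one algebraic curve. The second would have an uncancelled singularity if two sources, or two outputs, lay on the same irreducible component. Every component is therefore a line or a conic, and these give types 1 and 2.

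### 2.3 Characteristics of Spurious Solutions

For two analytic sources, we can drop the curvature assumption and describe the solution itself. Consider two plane conics, where a pair of lines also counts as a conic. Their *chord map* takes one point on each conic, draws the line through the two points, and returns the second intersection of that line with each conic.

**Theorem 5.** *Let $d=2$. Assume that the densities are real-analytic and that the functions $\log(p^e/p^0)$ span at least three dimensions modulo constants. Suppose that a solution $h$ fails to recover some source. Then this dimension is exactly three, and both sources are exceptional. Moreover, on some open set, $h$ is the chord map of two conics, up to a permutation and componentwise changes of coordinates.*

Chord maps of smooth conics are the quadrirational Yang–Baxter maps of Adler, Bobenko and Suris [1]. Sasada and Uozumi [22] showed that a subclass of these maps preserves independence, and that most known independence-preserving maps derive from it by specialization or limits. Theorem 5 gives a converse for maps that preserve independence along a three-parameter family of analytic densities.

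Every family in Definition 2 does occur, at least locally.

**Theorem 6.** *Let $\nu\in\{1,2\}$, let $R$ be a real polynomial of degree at most $2\nu$, and let $R(\xi_0)\ne0$. On a neighborhood of some point $(\xi_0,\zeta_0)$, there is a three-parameter exponential family of product densities such that:*

1. *both sources are curved;*
2. *the first source runs through all densities (3) with this $R$ and $\nu$;*
3. *a single local diffeomorphism, whose Jacobian has no zero entry, satisfies (1) with positive functions $q_j^e$ for every member of the family.*

*Remark.* Theorem 6 concerns equation (1) on a neighborhood. A global solution must also map the whole support onto a box. Section 3 gives global solutions of both types, but we do not claim that one exists for every $R$.

### 2.4 Trade-off between Domains and Source Laws

The second conclusion of Theorem 3 shows that slightly more variability makes any assumption on the source laws unnecessary.

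**Corollary 7.** *Assume that all sources are curved and that, on a dense set, any two of $\gamma_1'',\dots,\gamma_d''$ are linearly independent modulo $W$. Then the model is identifiable.*

This condition only needs $\mathbb R^m/W$ to have dimension two, so it can hold with $d+3$ domains. It is implied by sufficient variability, and thus Theorem 3 contains the identifiability conclusion of [11] for smooth models with finitely many domains. Corollary 7 can also be proved by jointly diagonalizing two Hessians, in the spirit of [19]. With $d+2$ domains, only one such Hessian is available at a general point, and the exceptions of Theorem 3 appear.

## 3 Examples

### 3.1 Type 1 in Every Dimension

Take $p(s)\propto\prod_is_i^{a_i-1}e^{-bs_i}$ on $(0,\infty)^d$, with $d\ge2$. Domain $0$ has all parameters equal to $1$. Domain $i\le d$ changes $a_i$ to $2$, and domain $d+1$ changes $b$ to $2$. Then $\gamma_i'=\mathbf e_i/s_i-\mathbf e_{d+1}$.

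The vector $\alpha=(s_1,\dots,s_d,1)$ is orthogonal to $W(s)$, while $\alpha\cdot\gamma_i''=-1/s_i$. So all sources are curved. However, the variables

$$t_1=s_1+\dots+s_d,\qquad t_j=\frac{s_1+\dots+s_{j-1}}{s_1+\dots+s_j}\quad(2\le j\le d)$$

are independent in every domain, by the classical beta–gamma identity. This solution recovers no source, so curvature alone does not give identifiability.

Now multiply every source density by $e^{\sin s_i}$ and renormalize. The vectors $\gamma_i'$ do not change. If source $i$ were exceptional, $\xi$ would be a rational function of $s_i$, and so would the score of the source. But the score contains the term $\cos s_i$. By Corollary 4, the modified model is identifiable from its $d+2$ domains.

### 3.2 Type 2 with Two Sources

The following involution of $(0,\infty)^2$ comes from [4, 14]:

$$(u,v)=\Big(y\,\frac{1+2xy}{1+xy},\;x\,\frac{1+xy}{1+2xy}\Big).$$

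It preserves the measure $dx\,dy/(xy)$ and satisfies

$$xy=uv,\qquad x+\frac1y=2v+\frac1u,\qquad 2y+\frac1x=u+\frac1v.$$

It therefore sends every density proportional to $(xy)^{a-1}e^{-b(x+1/y)-c(2y+1/x)}$, with $b,c>0$, to a product density. Any four affinely independent choices of $(a,b,c)$ give a non-identifiable model with two curved sources of type 2.

## 4 Related Works

*Nonlinear ICA with auxiliary variables* was developed in [9, 11, 12]. The nonparametric result of [11] uses $2d+1$ domains, and its extensions to dependent latent variables use more [21, 25]. Smaller counts are known when both the model and the learner use exponential families with one sufficient statistic per source [9, 12], or when only a subspace is to be recovered [15]. Other results restrict the mixing function, for instance to an acyclic structural model [19, 20] or to an analytic map of Laplace-like sources [18]. Comparing Hessians of log-likelihood ratios at a critical point, as we do in Lemma 10, is also the starting point of [19].

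*Independence-preserving maps* have been studied since the characterizations of the Gaussian and gamma laws [5, 17, 23]. These works, and recent ones such as [4, 14, 22], fix a map or an explicit class of maps and look for the distributions. In our problem, both the map and the distributions are unknown, and the dimension is arbitrary.

*Double translation hypersurfaces* are the solutions of (2) with $m=d+1$. Lie and Wirtinger related them to algebraic curves through the converse of Abel's theorem; see [7, 8, 16]. Lemma 12 is a version of that converse, proved by a trace argument in the manner of [8, 24]. Lemma 14 is an elementary form of the classical fact that the resulting curve is canonically embedded. We include both proofs because our arcs are only smooth and need not be in general position. Equation (2) alone allows irreducible curves of genus $d+1$. The splitting into lines and conics and the resulting form of the densities are what we add.

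## 5 Conclusion

We determined which curved sources can remain mixed in nonlinear ICA with multiple domains. They are locally Pearson families or their three-parameter extension (3), and this gives an explicit identifiability criterion that applies with $d+2$ domains. Our general theorem assumes smoothness and does not cover flat sources. It also remains open which exceptional families admit a global spurious solution.

---

The appendices contain all proofs.

- Appendix A reduces Theorem 3 to two identities for a block of entangled sources.
- Appendix B builds the algebraic curve of the block and shows that it consists of lines and conics.
- Appendix C computes the densities and proves Theorem 3 and its corollaries.
- Appendix D proves Theorems 5 and 6.

## Appendix A: Reduction to an Entangled Block

We first remove the flat sources.

**Lemma 8.** *Assume that every source is curved or flat, and let $J$ be the set of curved sources. Every solution $h$ has a set $\hat J$ of $|J|$ outputs that depend only on $s_J$. These outputs form a solution of the model with sources $J$, and all sources of that model are curved.*

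*Proof.* Let $N(s)=\{v: D^2\Lambda(s)[v,v']\in W(s)\text{ for all }v'\}$. The space $W(s)$ is the image of $D\Lambda(s)$, and a change of coordinates alters $D^2\Lambda$ only by terms in $W(s)$. So $N(s)$ is an intrinsic subspace of the tangent space.

Since $D^2\Lambda[v,v']=\sum_iv_iv_i'\gamma_i''$, the space $N(s)$ is spanned by the coordinate directions with $\gamma_i''\in W(s)$. By (2), it is also a coordinate subspace in the output coordinates.

On a dense set, $N(s)$ equals the fixed span $N$ of the flat directions. Thus $Dh(s)N$ is a coordinate subspace on a dense set. By continuity and connectedness, it is the same coordinate subspace everywhere. Let $\hat J$ index the remaining outputs. Then $h_{\hat J}$ depends only on $s_J$, and $(h^{-1})_J$ depends only on $t_{\hat J}$. These two maps are mutually inverse, and they relate product marginals. Finally, deleting sources can only shrink $W$, so the sources in $J$ remain curved. ∎

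**Lemma 9.** *If all sources are curved, then $\gamma_1',\dots,\gamma_d'$ are linearly independent on a dense open set.*

*Proof.* Otherwise, on some open set of constant rank, there is a smooth relation $\sum_lc_l(s)\gamma_l'(s_l)=0$ with some $c_i$ nowhere zero. Differentiating in $s_i$ gives $\gamma_i''\in W$ on that set, a contradiction. ∎

From now until the proof of Theorem 3, all sources are curved and $h$ does not recover source $i$.

The closed sets $\{s: dh_j\text{ is parallel to }ds_i\}$ are disjoint. If they covered $\mathcal S$, one of them would equal $\mathcal S$, and $h$ would recover source $i$. So their complement contains a box. Shrink this box until the $\gamma_l'$ are independent on it, no $\gamma_l''$ lies in $W$, and each entry of $Dh$ vanishes either everywhere or nowhere on it.

Join source $l$ to output $j$ when $\partial h_j/\partial s_l\ne0$. Let $B$ be the set of sources in the connected component of $i$, and let $k=|B|$. Since $Dh$ is invertible, this component has $k$ outputs. By the choice of the box, $k\ge2$. After freezing the other sources, (1) and (2) hold for this block up to multiplicative and additive constants.

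Index the $n=2k$ variables of the block by $a=1,\dots,n$. Put $\varepsilon_a=1$ for a source and $\varepsilon_a=-1$ for an output. Write $x_a$ for the variable, $\gamma_a$ for its log-ratio curve, and $w_a$ for its density in domain $0$.

**Lemma 10.** *There are $\alpha^*\in\mathbb R^m$ and smooth functions $x_a(\alpha)$, defined near $\alpha^*$, with $\alpha\cdot\gamma_a'(x_a(\alpha))=0$ and $\alpha\cdot\gamma_a''(x_a(\alpha))\ne0$, such that*

$$\sum_a\varepsilon_a\gamma_a(x_a(\alpha))=\text{const},\tag{4}$$

$$\prod_aA_a(\alpha)^{\varepsilon_a}=\text{const}\ne0,\qquad A_a(\alpha):=\frac{w_a(x_a(\alpha))^2}{\alpha\cdot\gamma_a''(x_a(\alpha))}.\tag{5}$$

*At $\alpha^*$, the $n$ vectors $\gamma_a'$ are pairwise non-parallel and span a space of dimension $k$. The linear relations among the matrices $\gamma_a'\gamma_a'^{\top}$ form a space of dimension one.*

*Proof.* Fix a point $s^*$ of the box. Choose $\alpha^*\perp W(s^*)$ with $\alpha^*\cdot\gamma_l''\ne0$ for all $l\in B$. On the block, $\alpha^*\cdot\Lambda$ then has a nondegenerate critical point, which moves smoothly with $\alpha$. Let $x_a(\alpha)$ be its source and output coordinates. Equation (2) gives (4).

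Let $M$ be the Jacobian of the block. Let $D$ and $\hat D$ be the diagonal matrices with entries $\alpha\cdot\gamma_a''$ for the sources and the outputs. They are the Hessians of one function at a critical point in two coordinate systems, so

$$D=M^\top\hat DM.\tag{6}$$

Taking determinants and using the square of (1) with $e=0$ gives (5).

By (2), $\gamma_l'=\sum_jM_{jl}\hat\gamma_j'$. Hence the source vectors and the output vectors are two bases of the same space. If $\gamma_l'$ is parallel to $\hat\gamma_j'$, then column $l$ of $M$ has a single nonzero entry, and so does column $j$ of $M^{-1}$. By (6), $M^{-1}=D^{-1}M^\top\hat D$, so row $j$ of $M$ also has a single nonzero entry. This contradicts connectedness, since $k\ge2$.

Finally, a relation $\sum_lc_l\gamma_l'\gamma_l'^\top=\sum_j\hat c_j\hat\gamma_j'\hat\gamma_j'^\top$ means $M\operatorname{diag}(c)M^\top=\operatorname{diag}(\hat c)$. By (6), this is equivalent to $M\operatorname{diag}(c)D=\operatorname{diag}(\hat c)\hat DM$. That is, $c_lD_{ll}=\hat c_j\hat D_{jj}$ whenever $M_{jl}\ne0$. By connectedness, the solutions form a line. ∎

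Each $A_a$ is unchanged when $x_a$ is reparametrized and $w_a$ is transformed as a density. We call the map $x\mapsto[\gamma_a'(x)]\in\mathbb{CP}^{m-1}$, for real $x$ near $x_a(\alpha^*)$, the *arc* $a$. We shrink the arcs whenever needed.

## Appendix B: The Algebraic Curve of a Block

Choose $b\in\mathbb R^m$ with $b\cdot\gamma_a'\ne0$ on all arcs, and put $U_a=\gamma_a'/(b\cdot\gamma_a')$. Given smooth functions $G_a$ on the arcs and a polynomial $P$ on $\mathbb R^m$, define two functions of $\alpha$:

$$E_G=\sum_a\varepsilon_aG_a(x_a),\qquad \mu_G(P)=\sum_a\varepsilon_aP(U_a(x_a))\,\partial_b[G_a(x_a)].$$

Here $\partial_v$ denotes the derivative in $\alpha$ along $v$. Since $b\cdot U_a=1$, a polynomial of degree at most $\ell$ agrees on the arcs with a homogeneous one of degree $\ell$.

**Lemma 11.** *If $P$ is homogeneous of degree $\ell\ge1$, then $\partial_b^{\,\ell-1}\mu_G(P)=P(\partial)E_G$.*

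*Proof.* Differentiating $\alpha\cdot\gamma_a'(x_a)=0$ gives

$$\partial_vx_a=-\frac{v\cdot\gamma_a'}{\alpha\cdot\gamma_a''}=(v\cdot U_a)\,\partial_bx_a .$$

This proves the case $\ell=1$. For any $P$, choose $F_a$ with $F_a'=P(U_a)G_a'$. Then $\mu_G(P)=\partial_bE_F$ and $\mu_G((v\cdot U)P)=\partial_vE_F$. Hence $\partial_b\mu_G((v\cdot U)P)=\partial_v\mu_G(P)$, and the claim follows by induction. ∎

We now restrict to the line $\alpha=\alpha^*+yb$. Since $\partial_bx_a\neq0$, the parameter $y$ is a coordinate on every arc, and $y=-\alpha^*\cdot U_a$. Put

$$z_a=\varepsilon_a\frac{d(b\cdot\gamma_a)}{dy}\ne0,\qquad \mu(P)=\sum_az_aP(U_a).$$

For $G_a=v\cdot\gamma_a$, the function $E_G$ is constant by (4), and $\mu_G(P)=\mu((v\cdot U)P)$. Lemma 11 therefore shows that

$$\mu(P)\text{ is a polynomial in }y\text{ of degree at most }\deg P-3.\tag{7}$$

Throughout, a polynomial of negative degree is zero.

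**Lemma 12.** *The Zariski closure $\mathcal C$ of the arcs is an algebraic curve. The degree of each irreducible component equals the number of arcs on it. The normalization $\tilde{\mathcal C}$ carries a meromorphic $\mathbb C^m$-valued 1-form $\Gamma$ that equals $\varepsilon_a\,d\gamma_a$ on arc $a$.*

*Proof.* By Lemma 10, we can choose $v$ so that the numbers $\phi_a=v\cdot U_a$ are distinct near $y=0$. The moments $\sigma_r=\sum_az_a\phi_a^r$ are polynomials in $y$ by (7). The Hankel matrix $(\sigma_{r+l})_{0\le r,l<n}$ has determinant $\prod_az_a\prod_{a<a'}(\phi_a-\phi_{a'})^2\ne0$.

Write $\Pi(y,\phi)=\prod_a(\phi-\phi_a(y))=\phi^n+\sum_{l<n}c_l(y)\phi^l$. Its coefficients solve $\sigma_{r+n}+\sum_lc_l\sigma_{r+l}=0$ for $0\le r<n$, so they are rational in $y$. The Lagrange polynomial of the node $\phi_a$ therefore has the form

$$\frac{\Pi(y,\phi)-\Pi(y,\phi_a)}{(\phi-\phi_a)\,\partial_\phi\Pi(y,\phi_a)}=\sum_{l<n}\pi_l(y,\phi_a)\phi^l,$$

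with rational functions $\pi_l$ that do not depend on $a$. Thus any numbers $\zeta_1,\dots,\zeta_n$ satisfy

$$\zeta_a=\sum_{l<n}\pi_l(y,\phi_a)\sum_{a'}\zeta_{a'}\phi_{a'}^{\,l}.\tag{8}$$

Let $\tilde{\mathcal C}$ be the compact, possibly disconnected, Riemann surface of $\Pi=0$. It has $n$ sheets over a neighborhood of $y=0$, one for each arc. By (7) and (8), applied to $\zeta_a=z_a$ and to the entries of $z_aU_a$, the $z_a$ and $U_a$ are restrictions of meromorphic functions $z$ and $U$ on $\tilde{\mathcal C}$.

The identities $b\cdot U=1$, $y=-\alpha^*\cdot U$ and $\phi=v\cdot U$ hold on the arcs, and hence everywhere. So the map $[U]:\tilde{\mathcal C}\to\mathbb{CP}^{m-1}$ is injective outside a finite set. Its image is $\mathcal C$, and $\tilde{\mathcal C}$ is the normalization. We set $\Gamma=Uz\,dy$. The objects $\mathcal C$, $\tilde{\mathcal C}$ and $\Gamma$ are determined by the arcs and do not depend on $b$.

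The hyperplane $\alpha^*\cdot u=0$ meets $\mathcal C$ in finitely many points. Call $b$ *admissible* if $b\cdot u\ne0$ at all of them, as is true for a general $b$. Repeat the construction with an admissible $b$. The numerator and denominator of $y=-\alpha^*\cdot u/(b\cdot u)$ then have no common zero on $\mathcal C$. So the degree of a component equals its number of sheets, which is its number of arcs. ∎

For admissible $b$, the function $U=u/(b\cdot u)$ is finite wherever $y$ is finite.

So far we have used only (4). To use (5), we need two standard facts about an irreducible complex projective curve of degree at least two.

- **Uniform position** [2, Ch. III, §1]. Loops of hyperplanes that meet the curve in distinct points induce every permutation of these points. This remains true if the loops must avoid a further proper algebraic set of hyperplanes.
- **Biduality** [6, Ch. 1]. The closure of the set of tangent hyperplanes is an irreducible hypersurface whose dual variety is the curve. In particular, it is not a hyperplane, and different curves give different hypersurfaces. A general tangent hyperplane touches the curve at exactly one point, with contact of order two.

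**Lemma 13.** *Every component of $\mathcal C$ is either a line carrying one arc, or a smooth conic carrying one source arc and one output arc.*

*Proof.* We first continue the densities analytically. Fix an admissible $b$ and parametrize every arc by $y$. Then each $\gamma_a'$ is an analytic algebraic function of its parameter, and each $x_a(\alpha)$ is an analytic algebraic function of $\alpha$. With $G_a=2\log w_a$, equation (5) reads

$$E_G=\sum_a\varepsilon_a\log|\alpha\cdot\gamma_a''(x_a(\alpha))|+\text{const}.$$

All partial derivatives of the right side are analytic and algebraic. By Lemma 11, the restriction of each $\mu_G(P)$ to the line $\alpha^*+yb$ is an iterated integral of an algebraic function of $y$. Apply (8) to $\zeta_a=\varepsilon_a\,dG_a/dy$. It follows that $G_a$ is analytic and continues along every path in the $y$-plane that avoids a fixed finite set.

Hence there is a finite set $\Sigma\subset\tilde{\mathcal C}$ such that each form $w_a\,dy=e^{G_a/2}dy$ continues along every path in $\tilde{\mathcal C}\setminus\Sigma$ as a nowhere vanishing holomorphic form. Enlarge $\Sigma$ to contain the zeros and poles of $\Gamma$ and all points over singular points of $\mathcal C$.

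Let $\Omega$ be the set of $\alpha\in\mathbb C^m$ whose hyperplane meets $\mathcal C$ in $n$ distinct points, none in the image of $\Sigma$. This is a nonempty Zariski open set, so it is connected and contains real points near $\alpha^*$. Along any path in $\Omega$, the points $x_a(\alpha)$ continue holomorphically. So do the functions $A_a(\alpha)$, which may be computed in any local coordinate. Identity (5) persists along the path.

Now suppose that two arcs $a\ne a'$ lie on the same component. This component has degree at least two. By biduality, a general tangent hyperplane $\alpha_0$ of it avoids the image of $\Sigma$, has contact of order two at one point $x_0$, and meets $\mathcal C$ transversally elsewhere. For a general $v$ and small $\tau>0$, we have $\alpha_0+\tau v\in\Omega$. In a local coordinate, two of its intersection points are $x_0\pm c\sqrt\tau+O(\tau)$ with $c\ne0$. By uniform position, some path in $\Omega$ carries $x_a$ and $x_{a'}$ to these two points.

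Let $\tau\to0$. At both points, $|\alpha\cdot\gamma''|$ is of exact order $\sqrt\tau$, while the continued densities have finite nonzero limits. So $|A_a|$ and $|A_{a'}|$ are of exact order $\tau^{-1/2}$. All other factors in (5) have finite nonzero limits. Therefore $\varepsilon_a+\varepsilon_{a'}=0$.

Any two arcs on a component thus have opposite signs, so a component carries at most two arcs. Lemma 12 completes the proof. ∎

## Appendix C: The Densities of a Block

Fix an admissible $b$, and let $\eta=b\cdot\Gamma=z\,dy$, so that $\Gamma=U\eta$. For a meromorphic 1-form $\theta$ on $\tilde{\mathcal C}$, let $T_\theta(P)$ be the sum of $P(U)\,\theta/dy$ over a fiber of $y$. It is a rational function of $y$, and $T_\eta(P)=\mu(P)$.

**Lemma 14.**

*i) If $T_\theta(P)$ is regular at $y_0\in\mathbb C$ for every polynomial $P$, then $\theta/\eta$ has no pole over $y_0$.*

*ii) The values of $U$ span a space of dimension at most $k+1$.*

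*Proof.* Evaluate polynomials at the $n$ points $U_a$ over $y=0$. By Lemma 10, those of degree at most $0$, $1$ and $2$ give spaces of dimension $1$, $k$ and $2k-1$. Since the points are distinct, these dimensions increase strictly until they reach $n$. So there are polynomials $P_1=1,P_2,\dots,P_n$ whose values form a basis, and whose degrees $\delta_r$ are $0$ once, $1$ and $2$ each $k-1$ times, and $3$ once. In particular, $\sum_r\delta_r=3k$.

Let $H_{rl}=\mu(P_rP_l)$. By (7), $\det H$ is a polynomial of degree at most $2\sum_r\delta_r-3n=0$. At $y=0$ it equals $\det(P_r(U_a))^2\prod_az_a\ne0$. Hence $H^{-1}$ has polynomial entries, and the same count for cofactors gives $\deg (H^{-1})_{rl}\le3-\delta_r-\delta_l$.

On a general fiber, expand $\theta/\eta$ in the basis $P_r(U)$. Multiplying by $zP_l(U)$ and summing over the fiber determines the coefficients:

$$\frac\theta\eta=\sum_rc_r(y)P_r(U),\qquad c_r=\sum_l(H^{-1})_{rl}\,T_\theta(P_l).$$

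Since $U$ is finite over $y_0$, this proves (i).

For (ii), take $\theta=(v\cdot U)\eta$. By (7), $T_\theta(P_l)$ is a polynomial of degree at most $\delta_l-2$, so $\deg c_r\le1-\delta_r$. Thus every function $v\cdot U$ lies in the span of $1$, $y$ and the $k-1$ functions $P_r(U)$ of degree one. ∎

Each component of $\mathcal C$ contains a real arc. If its degree is $\nu\in\{1,2\}$, it therefore has a real parametrization $\xi\mapsto[V(\xi)]$, where the entries of $V$ span the polynomials of degree at most $\nu$.

**Lemma 15.** *On each component, $\xi$ can be chosen finite on the arcs and such that*

$$\Gamma=\frac{V(\xi)}{R(\xi)}\,d\xi\tag{9}$$

*for a real polynomial $R$ of degree at most $2\nu$. On each line, $\Gamma$ then has a pole at $\xi=\infty$.*

*Proof.* We first show that $\Gamma$ has no zero. Given $x_0\in\tilde{\mathcal C}$, choose an admissible $b$ for which $y_0=y(x_0)$ is finite. Take a meromorphic form $\theta$ that is holomorphic on the fiber over $y_0$ and nonzero at $x_0$. The trace of a holomorphic form is holomorphic, so every $T_\theta(P)$ is regular at $y_0$. By Lemma 14(i), $\eta$ does not vanish at $x_0$, and hence neither does $\Gamma$.

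On a component, $\Gamma=V\rho\,d\xi$ for a real rational function $\rho$. Since $\Gamma$ has no finite zero, $\rho=1/R$ for a polynomial $R$. The order of $\Gamma$ at infinity is $\deg R-\nu-2$, which cannot be positive. So $\deg R\le\nu+2$, and $\Gamma$ has $\nu+2$ poles counted with multiplicity.

For $\nu=2$, this is the claim. For $\nu=1$, the three poles are invariant under conjugation, so one of them is real. It does not lie on the arc, and we move it to infinity by a real Möbius map. Then $\deg R\le2$. ∎

**Lemma 16.** *In the coordinate of Lemma 15, each $w_a$ is a constant multiple of $|R|^{-1/2}\exp\int P_0/R$ for a real polynomial $P_0$ of degree at most $\nu$.*

*Proof.* By (9), $|A_a|=w_a^2|R|/|\alpha\cdot V'|$, evaluated at $x_a(\alpha)$. The two arcs of a conic carry the two roots of the quadratic $\alpha\cdot V$. The values of $|\alpha\cdot V'|$ at these roots are equal, so they cancel in (5). On a line with arc $a$, the vector $V'$ is a constant $u_a$, which represents the point $\xi=\infty$. With $G_a=\log(w_a^2|R|)$, equation (5) becomes

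$$E_G=\sum_{a\text{ on a line}}\varepsilon_a\log|\alpha\cdot u_a|+\text{const}.$$

Fix $x_0\in\tilde{\mathcal C}$. Choose an admissible $b$ for which $y(x_0)$ is finite and all $b\cdot u_a$ are nonzero. Put $\bar u_a=u_a/(b\cdot u_a)$ and $y_a=-\alpha^*\cdot\bar u_a$. For $P$ homogeneous of degree $\ell\ge1$, we have on the line $\alpha^*+yb$

$$P(\partial)\log|\alpha\cdot u_a|=\frac{d^{\,\ell-1}}{dy^{\ell-1}}\,\frac{P(\bar u_a)}{y-y_a}.$$

Lemma 11 then shows that

$$\mu_G(P)-\sum_{a\text{ on a line}}\frac{\varepsilon_aP(\bar u_a)}{y-y_a}\quad\text{is a polynomial in }y.\tag{10}$$

In particular, every $\mu_G(P)$ is rational. By (8), the forms $\varepsilon_a\,dG_a$ are restrictions of one meromorphic form $\theta$ on $\tilde{\mathcal C}$. This form does not depend on $b$, and $T_\theta(P)=\mu_G(P)$.

Let $\theta_0$ equal $\varepsilon_a\,dy/(y-y_a)$ on the line of arc $a$, and let it vanish on the conics. On such a line, $U$ is affine in $y$ and equals $\bar u_a$ at $y_a$. So (10) shows that every $T_{\theta-\theta_0}(P)$ is a polynomial. By Lemma 14(i), $(\theta-\theta_0)/\eta$ has no pole at $x_0$.

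Over finite $y$, the forms $\eta$ and $\Gamma$ have the same order at every point, so $\eta$ has no zero there. The only poles of $\theta_0$ over finite $y$ are simple poles at the points $\xi=\infty$ of the lines, where $\Gamma$ also has a pole. Hence $\theta_0/\eta$ has no pole at $x_0$ either.

Thus, at every point $x_0$, the pole order of $\theta$ is at most that of $\Gamma$. Comparing with (9), we get $\theta=Q(\xi)\,d\xi/R(\xi)$ on each component, where $Q$ is a polynomial of degree at most $\nu$. It is real because $G_a$ is. The claim follows with $P_0=\varepsilon_aQ/2$. ∎

**Proof of Theorem 3.** By Lemma 8, we may assume that all sources are curved. Take the block $B$ of Appendix A, and let $I_l$ be the interval of the arc of source $l$. Lemma 16 gives (3) for $e=0$. By (9), the derivative of $\log(p_l^e/p_l^0)$ in $\xi$ is $V_e/R$. So (3) holds for every $e$ with $P_e=P_0+V_e$, and the $V_e$ span the polynomials of degree at most $\nu$. This proves the first claim.

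By Lemma 14(ii), the span in the second claim has dimension at most $k+1$. It contains $\gamma_i''$ and the $k$ vectors $\gamma_l'$ at a point of the box, and these are independent. ∎

**Proof of Corollaries 4 and 7.** Suppose that some source is not recovered, and take $B$ from Theorem 3. It contains at least two exceptional sources, which proves Corollary 4.

For Corollary 7, pick $i\ne j$ in $B$. By the assumption and Lemma 9, there is a point with $s_l\in I_l$ for all $l\in B$ at which $\gamma_i''$, $\gamma_j''$ and $(\gamma_l')_{l\in B}$ are independent. These $|B|+2$ vectors lie in a space of dimension $|B|+1$, a contradiction. ∎

## Appendix D: Two Sources and the Converse

**Proof of Theorem 5.** By analyticity, each source is curved or flat.

Suppose that both are flat. On an open box where $W$ has constant dimension, the derivatives of its spanning vectors stay in $W$, so $W$ is constant there. By analyticity, all the $\gamma_l'$ lie in one space of dimension at most two. This contradicts the assumption on the log-ratios.

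Suppose that only source 1 is curved. By Lemma 8, one output, say $t_1$, is a function of $s_1$. For fixed $s_1$, the map $h_2(s_1,\cdot)$ is then a diffeomorphism of intervals that carries $p_2^0$ to $q_2^0$. There are only two such maps, one increasing and one decreasing. By continuity, $h_2$ does not depend on $s_1$, so both sources are recovered. This is again a contradiction.

Hence both sources are curved, and Theorem 3 applies with $B=\{1,2\}$. Both sources are exceptional, and by analyticity the log-ratios span exactly three dimensions.

By Lemmas 12 and 14(ii), $\mathcal C$ is a plane quartic. By Lemma 13, each conic in it carries one source and one output. The lines can therefore be grouped into pairs that also carry one source and one output each. For every $\alpha$ near $\alpha^*$, the four points $[\gamma_a'(x_a(\alpha))]$ lie on the line $\alpha\cdot u=0$ of that plane. The map $\alpha\mapsto(s_1(\alpha),s_2(\alpha))$ is a submersion, because its two gradients are nonzero multiples of $\gamma_1'$ and $\gamma_2'$. So $h$ is the chord map on an open set. ∎

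**Proof of Theorem 6.** We work in the projective plane with coordinates $u=(u_0,u_1,u_2)$.

- For $\nu=2$, take $Q_1=u_0u_2-u_1^2$, parametrized by $V=(1,\xi,\xi^2)$.
- For $\nu=1$, take $Q_1=u_0u_2$. Its two lines are parametrized by $V=(1,\xi,0)$ and by $(0,\xi,1)$.

Choose a nondegenerate indefinite real quadratic form $Q_2$ with $Q_2(V(\xi))=R(\xi)$. For $\nu=2$, take any form with this restriction and add a large multiple of $Q_1$. For $\nu=1$, extend the nonzero binary form defined by $R$.

On the quartic $F=Q_1Q_2=0$, consider the vector-valued Poincaré residue

$$\Gamma=u\,\frac{u_0\,du_1-u_1\,du_0}{\partial_2F}=u\,\frac{u_1\,du_2-u_2\,du_1}{\partial_0F}.$$

A linear change of coordinates multiplies its scalar factor by a constant. Direct substitution gives $\Gamma=V\,d\xi/R$ along $V$. On every other component, it has the same form for that component's parametrization and a suitable real polynomial in place of $R$.

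We next recall Abel's theorem for this curve: the sum of $\Gamma$ over the four intersections with a moving line is zero. In general affine coordinates $(x,y)$, each entry of $\Gamma$ has the form $L\,dx/F_y$ with $L$ affine. At an intersection with the line $y=px+q$, we have

$$\frac{dx}{F_y}=-\frac{x\,dp+dq}{\psi'(x)},\qquad \psi(x)=F(x,px+q).$$

The claim follows because $\sum_{\psi(x)=0}x^r/\psi'(x)=0$ for $r\le2$.

Take a general real line through $[V(\xi_0)]$ that passes through the interior of the conic $Q_2=0$. It meets the quartic transversally in four distinct real points. For nearby lines, let $s_1$ be the parameter of the point near $[V(\xi_0)]$, and let $t_1$ be that of the other point on $Q_1=0$. Let $s_2$ and $t_2$ be the parameters of the two points on $Q_2=0$. Any two of these four parameters are local coordinates on the space of lines. Hence $h:s\mapsto t$ is a local diffeomorphism whose Jacobian has no zero entry.

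Put $\gamma_a=\varepsilon_a\int\Gamma$. Abel's theorem gives (2) up to a constant. Let $\alpha$ denote the coefficient vector of the line. Then $\alpha\cdot\gamma_a'=0$, and transversality gives $\alpha\cdot\gamma_a''\ne0$. So both sources are curved and (6) holds.

On each component, take $w_a=|R|^{-1/2}$ with that component's polynomial. Then $|A_a|=1/|\alpha\cdot V'|$. These values agree at the two points of a smooth conic. They also agree on the two lines of $u_0u_2=0$, since $V'=(0,1,0)$ on both. Thus (5) holds, and taking determinants in (6) turns it into (1) for the densities $w_a$, up to a constant.

Finally, multiply each $w_a$ by $e^{v\cdot\gamma_a}$ with $v\in\mathbb R^3$. By (2), equation (1) is preserved after adjusting constants. The first source now has the density (3) with polynomial $v\cdot V$, which ranges over all polynomials of degree at most $\nu$. ∎
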